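# Fundamental Limits of Model Aggregation in Finite Dimension: The Square-Root Penalty of Separate Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Tao, Wang and Xu modelled unbiased gradient aggregation as a quadratic Gaussian CEO problem and gave its rate region in the limit of infinite dimension. We determine the exponent at which this limit is approached. In dimension $n$, exactly unbiased fixed-length codes with shared randomness come within $O(\sqrt{\log n/n})$ of every point of the region. Conversely, whenever the optimal allocation uses two or more workers, every code pays an excess rate $\Omega(1/\sqrt n)$, even with variable-length messages. A single worker pays only $O(\log n/n)$. For codes whose workers apply independent random rotations, we find the exact second-order term $\sqrt{V\log n/n}$ of the sum rate when all workers are active. The results also hold for the classical Gaussian CEO problem under expected distortion.

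## I. Introduction

In distributed learning, workers compute noisy versions of a common gradient and describe them to a server. These versions are correlated, so distributed source coding can reduce the traffic. Standard convergence guarantees also require the server's estimate to be unbiased.

Zhang, Tao, Wang and Xu [1] formulated this task as a CEO problem [2] with an unbiasedness constraint. Their main theorem [1, Theorem 2] gives a rate region $\mathcal R_\star(D)$. It coincides with the region of Oohama [3] and of Prabhakaran, Tse and Ramchandran [4] at a transformed distortion. The theorem lets the number $n$ of jointly encoded parameters grow without bound. Since a model has a fixed size, one must ask how much more communication is needed at a given $n$.

For one encoder under expected distortion, the excess rate has order $\log n/n$ for finite alphabets [5], and an upper bound of this order holds for Gaussian sources (see [6]). For lossless coding with decoder side information, He et al. [7] found an excess of order $\sqrt{\log(1/\epsilon_n)/n}$ at block error probability $\epsilon_n$. Zhou [8] recently obtained the second-order rate of discrete Wyner–Ziv coding under an excess-distortion constraint. Finite-length achievability bounds for Berger–Tung coding appear in [9].

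These results leave our question open. An expected-distortion constraint lets source fluctuations average out, and it does not force the server to recover any codeword. Moreover, our server has no uncoded observation, so a perturbation of the source may change all its inputs arbitrarily. We know of no earlier converse that excludes an excess of $O(\log n/n)$ in this problem.

We strengthen [1, Theorem 2] in three ways.

- *A converse for all codes:* Two active workers force an excess of $\Omega(n^{-1/2})$.
- *Exact unbiasedness at fixed length:* An excess of $O(\sqrt{\log n/n})$ suffices, uniformly over the region. The exponent $1/2$ is therefore exact.
- *An exact second-order term:* For independently rotated codes, we determine the logarithmic factor and the constant in the sum rate.

For unrestricted codes, a factor $\sqrt{\log n}$ remains between our bounds.

Section II gives the model, Section III the theorems, and Section IV a closed form for identical workers. Section V concludes, and the appendices contain the proofs.

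## II. Problem Formulation

### A. Rate-Distortion Problem in Finite Dimension

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. The global gradient is $X\sim\mathcal N(0,\sigma_X^2I_n)$. Worker $k$ observes $Y_k=X+N_k$, where $N_k\sim\mathcal N(0,\sigma_{N_k}^2I_n)$ and $X,N_1,\dots,N_K$ are independent. Put
$$s=\sigma_X^{-2},\qquad \tau_k=\sigma_{N_k}^{-2},\qquad \tau=\sum_k\tau_k .$$
Fix $D>1/\tau$ and let $d=(s+1/D)^{-1}$. Logarithms are natural. Positive constants $c,C$ may change between lines and never depend on $n$ or on the code.

A code has a seed $\omega$, independent of the gradients and known to all parties. Worker $k$ sends a binary string $M_k=\phi_k(Y_k,\omega)$ from a set that is prefix-free for each $\omega$. The server computes $\hat X$ from $M=(M_1,\dots,M_K)$ and $\omega$. We require
$$\mathbb E[\hat X\mid X=x]=x\quad\text{for all }x,\qquad \mathbb E|\hat X-X|^2\le nD.\tag{1}$$
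Let $\mathcal R_n(D)$ consist of the tuples $R$ for which some such code has expected lengths at most $nR_k$ nats. A code is *fixed-length* if each worker's message length is constant.

**Remark 1.** The codes defined in [1] are deterministic and have finite message sets. Their outputs are bounded, so they cannot literally satisfy (1). The proof in [1] verifies unbiasedness for the test channel only. Jiang, Gao and Cai [10] note the same obstruction for one-bit codes. Theorem 1 shows that a shared seed removes it.

### B. The Asymptotic Region and Its Boundary

For $b\in\prod_k[0,\tau_k)$ and $\mathcal A\subseteq\mathcal K$, write $b_{\mathcal A}=\sum_{k\in\mathcal A}b_k$ and
$$r_k(b_k)=-\tfrac12\log\Big(1-\frac{b_k}{\tau_k}\Big),\qquad f_{\mathcal A}(b)=\sum_{k\in\mathcal A}r_k(b_k)+\tfrac12\log\frac{s+b_{\mathcal K}}{s+b_{\mathcal A^c}}.$$
The region $\mathcal R_\star(D)$ of [1] is the union, over $b$ with $b_{\mathcal K}=1/D$, of the sets
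$$\Big\{R:\sum_{k\in\mathcal A}R_k\ge f_{\mathcal A}(b)\text{ for all }\mathcal A\Big\}.$$
It corresponds to the test channels
$$U_k=b_kY_k+\sqrt{b_k(1-b_k/\tau_k)}\,\xi_k,\tag{2}$$
with independent standard Gaussian $\xi_k$.

Fix weights $\alpha_1\ge\dots\ge\alpha_K>0$, relabelling the workers if necessary. Let $R_\star(\alpha)$ and $R_n(\alpha)$ be the infima of $\sum_k\alpha_kR_k$ over $\mathcal R_\star(D)$ and $\mathcal R_n(D)$. Put $t_k=s+\sum_{j\ge k}b_j$ and $\alpha_{K+1}=0$. By [1, Lemma 1], $R_\star(\alpha)=\min_{b_{\mathcal K}=1/D}\Phi(b)$, where
$$\Phi(b)=\sum_k\alpha_kr_k(b_k)-\frac{\alpha_1}2\log d-\sum_{k=2}^{K+1}\frac{\alpha_{k-1}-\alpha_k}{2}\log t_k.$$
This function is strongly convex and tends to infinity as any $b_k\to\tau_k$. It therefore has a unique constrained minimizer $b^*$. Worker $k$ is *active* if $b_k^*>0$.

## III. Rate Region Results

### A. Arbitrary Codes

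**Theorem 1.** There is a constant $C$ such that, for all large $n$ and every $R\in\mathcal R_\star(D)$, a fixed-length code satisfies (1) with rates at most $R_k+C\sqrt{\log n/n}$.

*Proof.* Appendix A gives the construction. It adds to Berger–Tung coding a rarely used mode that cancels the bias caused by decoding errors. ∎

**Theorem 2.** If at least two workers are active for $\alpha$, there is $c>0$ such that
$$R_n(\alpha)\ge R_\star(\alpha)+\frac{c}{\sqrt n}\qquad\text{for all }n\ge1.$$
If exactly one worker is active, then $0\le R_n(\alpha)-R_\star(\alpha)=O(\log n/n)$.

*Proof.* The excess rate controls the mean of a likelihood ratio statistic that is almost nonnegative. We show that this statistic fluctuates on the scale $\sqrt n$, by correlating it with a bounded function of the inner product of two gradient noises. Appendix B has the details. ∎

**Remark 2.** If $D\le\min_k\sigma_{N_k}^2$, at least two workers are active for every $\alpha$. Coming within $\varepsilon$ of the optimum then requires dimension $\Omega(\varepsilon^{-2})$, and dimension $O(\varepsilon^{-2}\log(1/\varepsilon))$ suffices. In all cases $R_n(\alpha)\to R_\star(\alpha)$, which recovers the boundary found in [1].

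### B. Independently Rotated Codes

Call a code *independently rotated* if
$$\omega=(\omega_0,O_1,\dots,O_K),\qquad M_k=\phi_k(O_kY_k,\omega_0),$$
where the components of $\omega$ are independent and each $O_k$ is a Haar orthogonal matrix. The maps $\phi_k$ and the decoder are arbitrary. This class covers independent Gaussian or spherical random codebooks, as well as compressors that begin with an independent uniform rotation, such as DRIVE [11]. Let $R_n^{\rm rot}(\alpha)$ be the optimal weighted rate in this class.

For scalar variables distributed as in (2) with $b=b^*$, define
$$V=\min_{q_1,\dots,q_K}\operatorname{Var}\Big[\frac d2\Big(\sum_kU_k\Big)^2-\sum_kq_k(Y_k,U_k)\Big],\tag{3}$$
where the $q_k$ range over quadratic forms.

**Theorem 3.** If all workers are active for $\alpha$, then $V>0$ and
$$R_n^{\rm rot}(\alpha)\ge R_\star(\alpha)+(\alpha_K-o(1))\sqrt{\frac{V\log n}{n}}.$$
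If in addition $\alpha=\mathbf 1=(1,\dots,1)$, then
$$R_n^{\rm rot}(\mathbf 1)=R_\star(\mathbf 1)+(1+o(1))\sqrt{\frac{V\log n}{n}}.$$

*Proof.* Achievability is in Appendix A. Appendix C shows that every nearly optimal code in the class implicitly quantizes and bins. It then rotates the workers slightly against each other while keeping their messages fixed. ∎

**Remark 3.** Under (1), the estimate $(d/D)\hat X$ has mean squared error at most $nd$. Our converses use only the existence of an estimate with this error. All three theorems therefore hold for the classical Gaussian CEO problem at expected distortion $d$.

## IV. Explicit Formula for the Sum Rate

**Corollary 1.** Suppose $\sigma_{N_k}^2=\sigma_N^2$ for all $k$, and put $q=KD-\sigma_N^2$ and $\lambda=K\sigma_X^2+\sigma_N^2$. Then
$$R_n^{\rm rot}(\mathbf 1)=\frac K2\log\frac{KD}{q}+\frac12\log\Big(1+\frac{\sigma_X^2}D\Big)+(1+o(1))\sqrt{\frac{V\log n}n},$$
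where
$$V=\frac{d^2K(K-1)}{(KD)^4}\left[\frac{q^2}2+\frac{q\lambda\sigma_N^2}{\sigma_X^2+\sigma_N^2}+\frac{K\lambda^2\sigma_N^4}{2\big(\lambda^2+(K-1)\sigma_N^4\big)}\right].$$

*Proof.* See Appendix D. ∎

**Remark 4.** The first two terms of the rate are the sum-rate-distortion function of [1]. The three terms of $V$ measure fluctuations of inner products across workers: between quantization noises, between quantization noises and gradients, and between gradients.

## V. Conclusion

Separate encoding slows convergence to the Gaussian CEO limit from $O(\log n/n)$ to $n^{-1/2+o(1)}$, and exact unbiasedness does not change this exponent. For independently rotated codes, we also identified the second-order sum rate. It remains open whether jointly structured codebooks can remove the factor $\sqrt{\log n}$.

## Appendix A. Achievability of Theorems 1 and 3

We use rejection sampling for channel simulation [12], randomized telescoping for bias removal [13], and a one-bit random-threshold code as in [10].

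### 1. Quantization and binning

Fix $b$ with $0<b_k<\tau_k$, and apply (2) to a block of $m\le n$ coordinates. Put $D'=1/b_{\mathcal K}$ and $W=\sum_kU_k$. Given $X$, the vector $D'W$ has law $\mathcal N(X,D'I)$. Define
$$i_k=\log\frac{p(u_k|y_k)}{p(u_k)},\qquad \jmath_{\mathcal A}=\log\frac{p(u_1,\dots,u_K)}{p(u_{\mathcal A^c})\prod_{k\in\mathcal A}p(u_k)}.$$
With $I_k=r_k(b_k)+\frac12\log(1+b_k/s)$, their means are
$$\mathbb Ei_k=mI_k,\qquad \mathbb E\jmath_{\mathcal A}=m\Big(\sum_{k\in\mathcal A}I_k-f_{\mathcal A}(b)\Big).\tag{4}$$

Each single-letter density compares a Gaussian law with a product of its marginals. After centering it has the form $\frac12\sum_l(\lambda_l-1)(Z_l^2-1)$, with independent standard normal $Z_l$ and positive $\lambda_l$ summing to the dimension. Bernstein's inequality thus bounds the probability of a deviation $C\sqrt{n\log n}$ from (4) by $n^{-20}$, uniformly in $b$.

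Give each worker an independent infinite codebook drawn i.i.d. from $p(u_k)$. Let $L_k=\max(1,\lceil i_k\rceil)$.

**Lemma 1.** Worker $k$ can select an index $J_k$ whose codeword $U_k$ has exactly the law (2), with
$$\mathbb P(J_k>e^a,\ L_k\le l)\le2e^{l-a},\qquad \mathbb E\log(1+J_ke^{-L_k})\le\log\mathbb EL_k+2.$$
Given the gradients and the selected indices and codewords, the other codewords are independent, with densities at most $2p(u_k)$.

*Proof.* Draw a level $l$ from the conditional law $\pi(l|y)$ of $L_k$. Scan the codebook, accepting a codeword with probability $e^{i_k-l}\mathbf 1\{L_k=l\}$. The first accepted codeword has law $p(u|y)$ conditioned on its level, which proves exactness.

The index is geometric with mean $e^l/\pi(l|y)$. Markov's inequality, summed over levels, gives the first bound. Jensen's inequality bounds the second expectation by $H(L_k)+\log2\le\log\mathbb EL_k+2$. Finally, a trial succeeds with probability at most $1/e$, so conditioning on rejection at most doubles a density. ∎

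Attach an independent uniform infinite binary label to each index. Let $a_k,\nu_k$ be functions of $(Y_k,U_k,J_k)$ whose values the server knows. Worker $k$ sends the first $(a_k-\nu_k)^++20\log n$ nats of its label, rounded up to whole bits. The server lists the index tuples that match the labels, have $j_k\le e^{a_k}$, and satisfy $\jmath_{\mathcal A}\ge\sum_{k\in\mathcal A}\nu_k$ for all nonempty $\mathcal A$.

**Lemma 2.** The list contains an incorrect tuple with probability at most $3^Kn^{-20}$.

*Proof.* Consider a tuple that is incorrect exactly on $\mathcal A$. By Lemma 1, its conditional mean of $e^{\jmath_{\mathcal A}}$ is at most $2^{|\mathcal A|}$. Markov's inequality bounds the expected number of such listed tuples by
$$\prod_{k\in\mathcal A}e^{a_k}\cdot e^{-(a_k-\nu_k)}n^{-20}\cdot2e^{-\nu_k}=(2n^{-20})^{|\mathcal A|}.$$
Sum over $\mathcal A$. ∎

Choose $C_0$ so that $\mathbb P(|U_k|^2>C_0n)\le e^{-n}$ for all $b$. If the list has one tuple, and its codewords have squared norms at most $C_0n$, let $\tilde W$ be their sum. Otherwise let $\tilde W=0$.

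Below we start from $b^\circ$ with $b^\circ_{\mathcal K}=1/D$ and use $b_k=b_k^\circ+n^{-1/2}(\tau_k-b_k^\circ)$. Each $r_k$ then increases by $-\frac12\log(1-n^{-1/2})$. Hence, uniformly in $b^\circ$,
$$D'\le D-cn^{-1/2},\qquad f_{\mathcal A}(b)\le f_{\mathcal A}(b^\circ)+Cn^{-1/2}.\tag{5}$$

### 2. Proof of Theorem 1

Let $b^\circ$ certify $R\in\mathcal R_\star(D)$. By (5), the rates $R_k'=R_k+Cn^{-1/2}$ satisfy the constraints for $b$.

Split the coordinates into $B=\lceil2(1+\tau/s)\rceil$ blocks of lengths $m\le2n/B$. Since $R_k'\ge r_k\ge b_k/(2\tau_k)$, we have $I_k\le(1+\tau/s)R_k'$. Thus
$$mI_k\le nR_k'.\tag{6}$$
On each block take $\zeta=C\sqrt{n\log n}$, $a_k=mI_k+2\zeta$ and $\nu_k=m(I_k-R_k')-\zeta$.

If $J_k>e^{a_k}$ or $|U_k|^2>C_0n$, the worker replaces its index by $0$ and its codeword by zero. Denote the resulting pair by $(\bar J_k,\bar U_k)$, and put $\bar W=\sum_k\bar U_k$. By (4) and Lemmas 1 and 2, outside an event of probability $O(n^{-20})$ no replacement occurs and $\tilde W=\bar W$ on every block.

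The seed selects one of two modes.

- With probability $1-1/n$, the workers send the label prefixes of $\bar J_k$ for all blocks. The server sets $W'=\tilde W/(1-1/n)$.
- With probability $1/n$, they send $\bar J_k$ itself for one uniformly chosen block. The server can then compute both $\bar W$ and $\tilde W$ on that block. It sets $W'=nB(\bar W-\tilde W)$ there and $W'=0$ elsewhere.

By (6), both modes fit in $nR_k'+O(\zeta)$ nats. The mean of $W'$ over these choices is $\bar W$. As $|\bar W|^2$ and $|\tilde W|^2$ are $O(n)$, we also have $\mathbb E|W'-\bar W|^2=O(1)$.

It remains to describe $z=U_k-\bar U_k\in\mathbb R^n$. The seed picks a uniform coordinate $i$ and a standard Cauchy variable $t$. One extra bit says whether $t$ lies between $0$ and $z_i$. If so, let $\hat z_k$ be $n\pi(1+t^2)\operatorname{sgn}(t)$ times the $i$th basis vector. Otherwise let $\hat z_k=0$.

Given $z$, this vector has mean $z$ and second moment $n\pi\sum_i(|z_i|+|z_i|^3/3)$. Since $\mathbb P(z\ne0)=O(n^{-20})$, Cauchy–Schwarz gives $\mathbb E|\hat z_k|^2=o(1)$.

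The output $\hat X=D'(W'+\sum_k\hat z_k)$ has mean $D'W$ given the gradients and codewords. It is therefore exactly unbiased, with squared error $nD'+O(1)\le nD$. ∎

### 3. Achievability of Theorem 3

Use one block and $b^\circ=b^*$. The codebooks are independent and isotropic, so inserting independent rotations changes no distribution in the analysis.

Let $R$ be the average of the $K!$ successive-decoding corner points for $b$. Its sum is $f_{\mathcal K}(b)$. The constraint for each nonempty proper subset has slack bounded away from zero, because $I(U_{\mathcal A};U_{\mathcal A^c})>0$ at $b^*$.

The single-letter precision matrix of $(U_k)$ is $\operatorname{diag}(1/b_k)-\mathbf 1\mathbf 1^T/(s+b_{\mathcal K})$. By (3) and continuity, there are centered sums $g_k$ of single-letter quadratic forms in $(Y_k,U_k)$ such that
$$\operatorname{Var}\Big(\jmath_{\mathcal K}-\sum_kg_k\Big)=n(V+o(1)).$$
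Worker $k$ announces $a_k=\lceil\log J_k\rceil$ and $\lfloor g_k\rfloor$, at expected cost $O(\log n)$. Set
$$\nu_k=n(I_k-R_k)+\lfloor g_k\rfloor-\zeta/K,\qquad\zeta=\beta\sqrt{Vn\log n}.$$
We have
$$(a_k-\nu_k)^+\le(a_k-L_k)^++|L_k-nI_k|+|g_k|+1+nR_k+\zeta/K.$$
By Lemma 1 and (5), the expected total length is at most $nR_\star(\mathbf 1)+\zeta+O(\sqrt n)$.

The true tuple fails a proper-subset test with exponentially small probability. By Chernoff's bound, it fails the full-set test with probability at most $n^{-\beta^2/2+o(1)}$. Hence, for $0<\beta\le5$,
$$\mathbb E|W-\tilde W_\beta|^2\le n^{1-\beta^2/2+o(1)}.$$

Fix $\beta\in(1,5)$ and take shared Bernoulli variables $\chi_1,\chi_2$ with means $1/\log n$ and $1/n$. If $\chi_1=1$, the workers extend their labels to the length for parameter $5$. If $\chi_2=1$, they also send their indices. The additional expected length is $o(\sqrt{n\log n})$. The output
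$$\hat X=D'\big[\tilde W_\beta+\chi_1(\log n)(\tilde W_5-\tilde W_\beta)+\chi_2n(W-\tilde W_5)\big]$$
has mean $D'W$ over the two coins. It is exactly unbiased, with squared error $nD'+o(\sqrt n)\le nD$. Let $\beta\downarrow1$. ∎

## Appendix B. Proof of Theorem 2

Fix a code satisfying (1). All laws, entropies and conditional expectations below are also conditioned on $\omega$. Unconditional expectations average over $\omega$.

### 1. The terms discarded by the asymptotic converse

The likelihood $p(M_k|x)$ is a Gaussian convolution, so it is positive and smooth. Define
$$\rho_k(x)=\nabla_x\log p(M_k|x),\qquad \rho_k=\rho_k(X)=\tau_k\mathbb E[N_k|X,M_k],\qquad b_k=\tfrac1n\mathbb E|\rho_k|^2.$$
Given $X$, the $\rho_k$ are independent and centered. The estimate $m_k=\mathbb E[Y_k|X,M_k]=X+\rho_k/\tau_k$ has per-coordinate error $\gamma_k=1/\tau_k-b_k/\tau_k^2>0$.

Let $\bar X=\mathbb E[X|M]$ have per-coordinate error $\bar d$. Then $1/(s+\tau)\le\bar d\le d$, the upper bound by Remark 3. Put
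$$\Lambda_k=\tfrac n2\log(2\pi e\gamma_k)-h(Y_k|X,M_k),\qquad \Delta=\tfrac n2\log(2\pi e\bar d)-h(X|M).$$
These are the mean relative entropies of the two posteriors from $\mathcal N(m_k,\gamma_kI)$ and $\mathcal N(\bar X,\bar dI)$. Also put
$$\iota=\log\frac{p(M)}{\prod_kp(M_k)},\quad T=\mathbb E\iota,\quad g=-sX+\sum_k\rho_k,\quad\eta=g+\frac{X-\bar X}{\bar d}.$$
Here $g$ is the score of $p(x|M)$. We have $\mathbb E|g|^2=nt_1$ and, by integration by parts, $\mathbb E\langle g,X-\bar X\rangle=-n$. Therefore
$$\mathbb E|\eta|^2=n(t_1-1/\bar d).\tag{7}$$

The next lemma follows the Fisher-information form of the CEO converse (see [14]) and retains its remainders.

**Lemma 3.** Let $\delta=n(\sum_k\alpha_kR_k-R_\star(\alpha))$. Then $0\le\alpha_KT\le\delta$, and
$$\Delta+\sum_k\Lambda_k+\mathbb E|\eta|^2+n(1/\bar d-1/d)+n|b-b^*|^2\le C\delta.$$

*Proof.* There is a multiplier $\mu$ with $2\partial_k\Phi(b^*)\ge\mu$, with equality for active $k$. We first arrange that $\mu>0$.

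Let $j$ be the first active index, and let $\kappa=\alpha_j(d+1/(\tau_j-b_j^*))$. For $k\le j$,
$$2\partial_k\Phi(b^*)=\alpha_k\Big(d+\frac1{\tau_k-b_k^*}\Big)-\alpha_1d.$$
Thus $\mu=\kappa-\alpha_1d$, and optimality for $k<j$ reads $\alpha_k(d+1/\tau_k)\ge\kappa$.

Cap all weights at $\kappa/(d+1/\tau)$. Only weights with $k<j$ can change, and their optimality conditions still hold. The derivatives with $k\ge j$ all shift equally. So $b^*$ and $R_\star(\alpha)$ are unchanged, $\delta$ does not increase, and now $\mu>0$.

By strong convexity,
$$\Phi(b)-\Phi(b^*)\ge\tfrac\mu2(t_1-1/d)+c|b-b^*|^2.\tag{8}$$
Conditional independence gives
$$nR_k\ge H(M_k)=I(M_k;M_{>k})+nr_k(b_k)+\Lambda_k+h(X|M_{>k})-h(X|M_{\ge k}).$$
Stam's inequality [15] states that a density on $\mathbb R^n$ with Fisher information $J$ has entropy at least $\frac n2\log(2\pi en/J)$. With Jensen's inequality, it gives $h(X|M_{\ge k})\ge\frac n2\log(2\pi e/t_k)$.

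Sum with weights $\alpha_k$. Use Stam's bound for $k\ge2$, together with $\bar d\le d$ and $\sum_kI(M_k;M_{>k})=T$, to get
$$\delta\ge\alpha_KT+\sum_k\alpha_k\Lambda_k+\alpha_1\Delta+n(\Phi(b)-\Phi(b^*)).$$
Now apply (7) and (8). ∎

### 2. The remainders cannot all be small

The next lemma is the central step. Its intuition, that separate descriptions cannot suppress the fluctuations of an inner product, is related to the Gap-Hamming lower bound [16]. We use no result from that work.

**Lemma 4.** For $n\ge2$ and $j\ne k$,
$$b_jb_k\sqrt n\le C\big(1+T+\Delta+\mathbb E|\eta|^2+\Lambda_j+\Lambda_k\big).$$

*Proof.* Call the two workers $1$ and $2$.

*Step 1: approximate isotropy.* Let $\Gamma_k=\operatorname{Cov}(N_k|X,M_k)$ and $F_k=\mathbb E[\rho_k\rho_k^T|X]$. Then
$$\nabla\rho_k=\tau_k^2\Gamma_k-\tau_kI,\qquad F_k=\tau_kI-\tau_k^2\mathbb E[\Gamma_k|X].$$
Put $\varphi(u)=u-1-\log u$. The Gaussian maximum-entropy bound and concavity of $\log\det$ give
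$$2\Lambda_k\ge\mathbb E\operatorname{tr}\varphi(\Gamma_k/\gamma_k)\ge\mathbb E\operatorname{tr}\varphi(\mathbb E[\Gamma_k|X]/\gamma_k).$$
We have $u\le2\varphi(u)+2$ for all $u>0$. On $(0,1/(\tau_k\gamma_k)]$, which contains the spectrum of the last matrix, we also have $\varphi(u)\ge\frac12\tau_k^2\gamma_k^2(u-1)^2$. Hence
$$\mathbb E\|\Gamma_k\|_{\rm op}\le\gamma_k(2+4\Lambda_k),\qquad\mathbb E\|F_k-b_kI\|_F^2\le4\tau_k^2\Lambda_k.\tag{9}$$
Since $\mathbb E\operatorname{tr}F_k=nb_k$, Cauchy–Schwarz yields
$$\mathbb E\operatorname{tr}(F_1F_2)\ge nb_1b_2-2\tau_1\tau_2(\Lambda_1+\Lambda_2).\tag{10}$$

*Step 2: a bounded test function.* Let $Z_k=\sqrt{\tau_k}N_k$ and
$$\psi=\sin\Big(\frac{\sqrt n}{n+1}\langle Z_1,Z_2\rangle\Big).$$
Mehler's formula states that, for complex $|z|<1$, the kernel
$$\mathcal M_z(x,y)=(1-z^2)^{-n/2}\exp\frac{2z\langle x,y\rangle-z^2(|x|^2+|y|^2)}{2(1-z^2)}$$
acts on standard Gaussian $L^2$ as $\sum_lz^l\Pi_l$, where $\Pi_l$ projects onto Hermite degree $l$. With $z=\mathrm i/\sqrt n$,
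$$\psi=w(Z_1)w(Z_2)\operatorname{Im}\mathcal M_z(Z_1,Z_2),\qquad w(x)=(1+1/n)^{n/4}e^{-|x|^2/(2n+2)}.$$
Let $\bar w\ge e^{-1/2}$ be the value of $w$ at $|x|^2=n$. Then $w\le e^{1/4}$ and $\|w-\bar w\|_4=O(n^{-1/2})$.

Condition on $X$. Each $\rho_k$ is a function of $Z_k$, and Jensen's inequality gives $\|\rho_k\|_4=O(\sqrt n)$ uniformly. Thus $\|(w-\bar w)\rho_k\|_2=O(1)$.

Only odd degrees contribute to $\mathbb E[\psi\langle\rho_1,\rho_2\rangle|X]$. Degrees three and higher contribute $O(n^{-3/2}\cdot n)$. In degree one, replacing $w$ by $\bar w$ costs $O(1)$. Since $\mathbb E[\rho_kZ_k^T|X]=F_k/\sqrt{\tau_k}$, we obtain
$$\mathbb E[\psi\langle\rho_1,\rho_2\rangle]\ge\frac{\mathbb E\operatorname{tr}(F_1F_2)}{e\sqrt{n\tau_1\tau_2}}-C.\tag{11}$$

*Step 3: integration by parts.* Call a random variable *separated* if it is a finite sum of integrable functions of $(\omega,X,N_1,\dots,N_K)$, each omitting $N_1$ or $N_2$. As $\psi$ is odd in each of these two noises, it is orthogonal to every separated variable.

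Let $\bar\psi(x,M)=\mathbb E[\psi|X=x,M]$. View $\psi$ as a function of $(x,Y_1,Y_2)$. Differentiating the posterior gives
$$\nabla\bar\psi=\mathbb E[\nabla_x\psi|X,M]+\sum_{k=1}^2\tau_k\operatorname{Cov}(\psi,N_k|X,M).$$
Here $\mathbb E|\nabla_x\psi|^2\le\tau_1+\tau_2$. Each covariance has squared norm at most $\|\Gamma_k\|_{\rm op}$, because $|\psi|\le1$. By (9),
$$\mathbb E|\nabla\bar\psi|^2\le C(1+\Lambda_1+\Lambda_2).\tag{12}$$

The divergence in $x$ at fixed $M$,
$$\operatorname{div}\eta=n(1/\bar d-s-\tau)+\sum_k\tau_k^2\operatorname{tr}\Gamma_k,$$
is separated. The smooth field $p(x|M)\bar\psi\eta$ and its divergence are integrable, so that divergence integrates to zero. Therefore
$$\mathbb E[\psi\langle g,\eta\rangle]=-\mathbb E[\psi\operatorname{div}\eta]-\mathbb E\langle\nabla\bar\psi,\eta\rangle=-\mathbb E\langle\nabla\bar\psi,\eta\rangle.\tag{13}$$

*Step 4: an almost nonnegative statistic.* Let $p_G(\cdot|M)$ be the density of $\mathcal N(\bar X,\bar dI)$, and set
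$$S=\iota+\log\frac{p(X|M)}{p_G(X|M)}.$$
Then $\mathbb ES=T+\Delta$ and $\mathbb Ee^{-S}=1$. Since $S^-\le e^{-S-1}$, it follows that $\mathbb E|S|\le T+\Delta+1$.

By Bayes' rule,
$$S=\log p(X)+\sum_k\log\frac{p(M_k|X)}{p(M_k)}+\frac n2\log(2\pi\bar d)+\frac{\bar d}2|g-\eta|^2.$$
All terms but the last are separated, and so is $|g|^2-2\langle\rho_1,\rho_2\rangle$. With (13), this gives
$$\mathbb E[\psi S]=\bar d\,\mathbb E[\psi\langle\rho_1,\rho_2\rangle]+\bar d\,\mathbb E\langle\nabla\bar\psi,\eta\rangle+\tfrac{\bar d}2\mathbb E[\psi|\eta|^2].$$
Using $|\psi|\le1$ and (12), we conclude that
$$\mathbb E[\psi\langle\rho_1,\rho_2\rangle]\le C\big(1+T+\Delta+\mathbb E|\eta|^2+\Lambda_1+\Lambda_2\big).$$
Combine this with (10) and (11). ∎

### 3. Completion of the proof

Let $j,k$ be active. If $\delta\le\sqrt n$ and $n$ is large, Lemma 3 gives $b_jb_k\ge b_j^*b_k^*/2$. Lemmas 3 and 4 then give $\sqrt n\le C(1+\delta)$. Thus $\delta\ge c\sqrt n$ for all $n\ge n_0$.

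Using a code independently on $n_0$ blocks shows that $R_n(\alpha)\ge R_{nn_0}(\alpha)$. This extends the bound to all $n$, with a smaller $c$.

Finally, suppose only worker $k$ is active. Then $R_\star(\alpha)=\alpha_kI_k$ at $b_k=1/D$. Since $\mathbb Ei_k^-\le1$, we have $\mathbb EL_k\le nI_k+2$. By Lemma 1, an Elias code for $J_k$ has expected length at most $nI_k+O(\log n)$. The output $DU_k$ satisfies (1), and Lemma 3 gives $\delta\ge0$. ∎

## Appendix C. Converse of Theorem 3

Let $\Sigma$ be the covariance of the scalar vector $(Y_1,U_1,\dots,Y_K,U_K)$ at $b^*$. It is nonsingular because $0<b_k^*<\tau_k$. The quadratic form in (3) has nonzero cross terms, so $V>0$.

It suffices to consider independently rotated codes with $\delta\le\delta_n:=\sqrt n\log n$. By Lemma 3, we need only prove $T\ge(1-o(1))\sqrt{Vn\log n}$.

For vectors in $\mathbb R^n$, write $x\simeq y$ if $\mathbb E|x-y|^2=O(\delta_n)$. For scalars and matrices, the same symbol means a mean squared Frobenius error $O(n\delta_n)$. Each vector $v$ below satisfies $\mathbb Ee^{|v|^2/C}\le2^n$, by Jensen's inequality and Gaussianity. Truncating at $|v|^2\le Cn$ shows that $\simeq$ passes to inner and outer products.

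Put $v_k=\rho_k+b_kX$. By (7) and Lemma 3,
$$\bar X\simeq d\sum_kv_k.\tag{14}$$

### 1. Each worker implicitly has a codeword

Let $u_k=\mathbb E[v_k|Y_k]$. We claim that
$$u_k\simeq v_k.\tag{15}$$
Let $X^\circ$ be a conditionally independent copy of $X$ given $Y_k$, and set $1/\gamma'=1/\gamma_k+\tau_k^2/(s+\tau_k)$. The following estimate of $Y_k$ has squared error $n\gamma'$:
$$\gamma'\Big(\frac{m_k}{\gamma_k}+\tau_kX^\circ\Big)=\gamma'\Big(\tau_k(X+X^\circ)+\frac{v_k}{\tau_k\gamma_k}\Big).$$
The Gaussian capacity bound gives $I(Y_k;X^\circ|X,M_k)\le\frac n2\log(\gamma_k/\gamma')$. Thus
$$h(Y_k|X,X^\circ,M_k)\ge\tfrac n2\log(2\pi e\gamma')-\Lambda_k,$$
and the optimal error is at least $n\gamma'-2\gamma'\Lambda_k$.

The displayed estimate is therefore within mean squared distance $2\gamma'\Lambda_k$ of the conditional mean. So is the estimate with $X$ and $X^\circ$ exchanged. Subtracting them gives $\mathbb E|v_k(X)-v_k(X^\circ)|^2\le C\Lambda_k$. The left side equals $2\mathbb E|v_k-u_k|^2$, proving (15).

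Talagrand's inequality [17] couples any law $P$ with $\mathcal N(0,vI)$ at mean squared distance at most $2vD_{\rm KL}(P\|\mathcal N(0,vI))$. Apply it conditionally on $(X,M_k)$. It shows that $N_k-\rho_k/\tau_k$ agrees, up to $\simeq$, with a $\mathcal N(0,\gamma_kI)$ vector independent of $\rho_k$. Expanding $|N_k|^2\simeq n/\tau_k$ gives
$$|\rho_k|^2\simeq nb_k,\qquad\langle\rho_k,N_k\rangle\simeq nb_k/\tau_k.$$
Given $X$, the pairs $(\rho_k,N_k)$ are independent and centered, with bounded covariance matrices. Their inner products with $X$, and those across workers, are therefore $\simeq0$.

Define $A_k=[Y_k,u_k]$, $A=[A_1,\dots,A_K]$ and $G=A^TA/n$. With (15) and Lemma 3, we have shown
$$nG\simeq n\Sigma.\tag{16}$$

### 2. The server can recover each codeword

For antisymmetric $\Omega$, let $\partial_\Omega$ denote differentiation along $O_k\mapsto O_ke^{-\theta\Omega}$ at fixed messages. The marginals $p(M_k)$ do not depend on the rotations. Differentiating $p(M)=\int p(x)\prod_jp(M_j|x)\,\mathrm dx$ gives
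$$\partial_\Omega\iota=\langle\Omega,\Xi_k\rangle_F,\qquad\Xi_k=\mathbb E[Xv_k^T|M].\tag{17}$$

Draw $X'$ independently from the posterior given $M$, and let $v_j'=\rho_j(X')+b_jX'$. Let $P$ project onto $\operatorname{span}(X,X')^\perp$, and put
$$a=P(v_k-v_k'),\qquad a'=P\sum_{j\ne k}(v_j-v_j').$$
By (14), $a+a'\simeq0$.

Given $\omega_0$, the density of $(X,X',M,O_1,\dots,O_K)$ is
$$p(x)p(x')\prod_j\frac{p(M_j|x)p(M_j|x')}{p(M_j)}\;e^{-\iota}.$$
If $\Omega$ annihilates $x$ and $x'$, only the last factor varies under $\partial_\Omega$. Moreover, $\partial_\Omega a=\Omega a$ and $\partial_\Omega a'=0$. Integration by parts for Haar measure gives
$$\mathbb E\langle\Omega^2a,a'\rangle=\mathbb E\big[\langle\Omega a,a'\rangle\,\partial_\Omega\iota\big].$$
Sum over the elementary rotation generators in an orthonormal basis of the range of $P$. Their squares sum to $-(n-3)P$, so
$$-(n-3)\mathbb E\langle a,a'\rangle=\mathbb E\langle a'a^T-aa'^T,\Xi_k\rangle_F.$$
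The first matrix on the right has norm at most $2|a||a+a'|$. Also $\|\Xi_k\|_F\le Cn$ outside an exponentially unlikely event. Consequently
$$\mathbb E|a|^2=\mathbb E\langle a,a+a'\rangle-\mathbb E\langle a,a'\rangle\le C\sqrt{\delta_n\mathbb E|a|^2}+o(1),$$
which gives $a\simeq0$.

Two directions remain. By Talagrand's inequality, $X'-\bar X$ agrees up to $\simeq$ with a $\mathcal N(0,\bar dI)$ vector independent of $(X,M)$. Then (14) and the inner products found above give
$$\langle v_k,X'\rangle\simeq\langle v_k,X\rangle\simeq nb_k^*/s,\qquad\langle X,X'\rangle\simeq n(1/s-d).$$
By symmetry, the inner products of $v_k-v_k'$ with $X$ and $X'$ are $\simeq0$.

The Gram matrix of $(X,X')$ has smallest eigenvalue at least $cn$, except with probability $O(\delta_n/n)$. The exceptional event contributes $O(\delta_n)$ to $\mathbb E|v_k-v_k'|^2$. Hence $v_k\simeq v_k'$, or equivalently $v_k\simeq\mathbb E[v_k|M]$.

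Together with (14) and (15), this gives $\Xi_k\simeq d(\sum_ju_j)u_k^T$. Thus
$$\mathcal E:=\sum_k\Big\|\Xi_k-d\Big(\sum_ju_j\Big)u_k^T\Big\|_F\quad\text{satisfies}\quad\mathbb E\mathcal E^2=O(n\delta_n).\tag{18}$$

### 3. Rotating the workers against each other

Condition on $\omega_0$ and on all encoder inputs $O_kY_k$, leaving the rotations random. This fixes the messages, the vectors $O_ku_k$, and the diagonal $2\times2$ blocks of $G$. We need only consider values for which these blocks are nonsingular.

Under Haar measure, the Wishart formula [18] gives the off-diagonal blocks a density proportional to $(\det G)^{(n-2K-1)/2}$ on $G\succ0$. The actual conditional law multiplies this by the Gaussian density of the $Y_k$. Its log-density is therefore
$$\ell(G)=\tfrac{n-2K-1}2\log\det G+\text{an affine function of }G.$$
Given $G$ as well, the rotations are uniform on one orbit of the compact group of maps $(O_k)\mapsto(S_kO_kR)$. Here $R$ and $S_k$ are orthogonal, and $S_k$ fixes the columns of $O_kA_k$.

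Let $Q$ be the symmetric matrix of $\frac d2(\sum_kU_k)^2$, and let $Q_0$ be that of the minimizing form in (3). Set $\Theta=-2\Sigma Q_0\Sigma$. Since $V=2\operatorname{tr}(Q_0\Sigma Q_0\Sigma)$, optimality says that the diagonal blocks of $\Theta$ vanish. It follows that
$$\operatorname{tr}(Q\Theta)=-V,\qquad\tfrac12\operatorname{tr}(\Sigma^{-1}\Theta\Sigma^{-1}\Theta)=V.\tag{19}$$

Write $\frac12AG^{-1}\Theta=[B_1,\dots,B_K]$, so that $A_k^TB_k=0$. Define
$$\Omega_k=B_k(A_k^TA_k)^{-1}A_k^T-A_k(A_k^TA_k)^{-1}B_k^T,$$
and run the flow $\dot O_k=-O_k\Omega_k$. Then $\dot A_k=B_k$, so $G_\theta=G+\theta\Theta$. The flow commutes with the group above. It therefore carries the uniform law over $G$ to the uniform law over $G_\theta$.

Near $\Sigma$ we have $\|\Omega_k\|_F\le C$. By (17)–(19),
$$\frac{\mathrm d\iota_\theta}{\mathrm d\theta}=\frac{\mathrm d}{\mathrm d\theta}\,\frac d2\Big|\sum_ku_k\Big|^2+O(\mathcal E_\theta)=-nV+O(\mathcal E_\theta).\tag{20}$$

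Let primes on $\ell$ denote derivatives in direction $\Theta$. By (19), $\ell''=-n(V+o(1))$ when $G=\Sigma+o(1)$. Consider the event
$$\mathcal G=\{\|G-\Sigma\|_F\le n^{-1/5},\ \ \ell'(G)\ge-\sqrt n(\log n)^{1/4}\}.$$
The first condition holds with probability $1-o(1)$, by (16). Where only the second fails, translation by $-\Theta/\sqrt n$ multiplies the density by at least $\exp((\log n)^{1/4}-V)$. That set thus has vanishing probability, and $\mathbb P(\mathcal G)\to1$.

Fix $\beta\in(0,1)$ and put $\theta_0=\beta\sqrt{\log n/(nV)}$. On $\mathcal G$, for $0\le\theta\le\theta_0$, Taylor's theorem gives
$$\ell(G)-\ell(G_\theta)\le(\beta^2/2+o(1))\log n.$$
Hence every nonnegative function $F$ of the seed and encoder inputs satisfies
$$\mathbb E[\mathbf 1_{\mathcal G}F_\theta]\le n^{\beta^2/2+o(1)}\,\mathbb EF.\tag{21}$$

With $F=\mathcal E^2$, (18) and (21) give $\mathbb E[\mathbf 1_{\mathcal G}\mathcal E_\theta]=o(n)$, uniformly in $\theta\le\theta_0$. Next, $\mathbb Ee^{-\iota}=1$ implies $\mathbb P(\iota<-\log n)\le1/n$. By (21), $\iota_{\theta_0}\ge-\log n$ holds on $\mathcal G$ outside an event of probability $o(1)$.

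Integrating (20), we find that with probability tending to one,
$$\iota\ge(1-o(1))nV\theta_0-\log n.$$
Since $\mathbb E\iota^-\le1$, this yields $T\ge(\beta-o(1))\sqrt{Vn\log n}$. Let $\beta\uparrow1$. ∎

## Appendix D. Proof of Corollary 1

By symmetry, $b_k^*=1/(KD)$. All workers are active, and $f_{\mathcal K}(b^*)$ gives the first two terms.

Write $U_k=(Y_k+Z_k)/(KD)$ with independent $Z_k\sim\mathcal N(0,q)$. The parts of (3) of degrees two, one and zero in $Z$ are uncorrelated and can be minimized separately. Apart from the common factor $d^2/(KD)^4$, the first two minima are
$$\binom K2q^2,\qquad Kq\operatorname{Var}\Big(\sum_jY_j\,\Big|\,Y_1\Big)=\frac{K(K-1)q\lambda\sigma_N^2}{\sigma_X^2+\sigma_N^2}.$$
For the third, convexity allows a common coefficient $a$ on the terms $Y_k^2$. The covariance of $(Y_k)$ has eigenvalue $\lambda$ once and $\sigma_N^2$ with multiplicity $K-1$. The minimum is therefore
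$$\min_a2\big[(K/2-a)^2\lambda^2+(K-1)a^2\sigma_N^4\big]=\frac{K^2(K-1)\lambda^2\sigma_N^4}{2(\lambda^2+(K-1)\sigma_N^4)}.$$
Add the three terms and apply Theorem 3. ∎
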